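\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Finite Mutual Information in Continuous Dropout Networks via Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Finite Mutual Information via Integration by Parts}
\institute{}
\maketitle

\begin{abstract}
Mutual information (MI) is a common measure of how much a hidden layer of a neural network retains about the input.
Estimating it is meaningful only if it is finite.
Adilova, Petzka, Fischer, and Geiger established finiteness for networks with real analytic activations and continuous dropout, using two theorems of \L ojasiewicz, Whitney stratification, and an earlier finiteness criterion.
We give a short, self-contained proof of their theorem in full generality.
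One integration by parts and the inequality $\log t\le t$ show that a smooth function has an integrable logarithm on a cube whenever one of its partial derivatives does.
Since a non-zero analytic function has a non-vanishing derivative at every point, its logarithm is locally integrable, and a comparison with a Gaussian then bounds the MI.
The argument needs no description of the zero set, no preparation theorem, and no sublevel set estimate.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A prominent approach to understanding deep neural networks (DNNs) asks how much information about the input survives in a latent representation~\cite{tishby}.
For deterministic networks with continuous inputs the answer is of little use, since the mutual information (MI) between the two is typically infinite~\cite{amjad}.
Noise can remove this obstacle, and dropout~\cite{srivastava} is an attractive source of noise because it is already part of many training procedures.

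Dropout is multiplicative, however, so the noise fades wherever a neuron's output is close to zero.
Scaling a random variable by $a$ adds $\log|a|$ to its differential entropy.
To bound the MI one therefore shows that $\log|g|$ is integrable, where $g$ is the function computed by the neuron.

Adilova, Geiger, and Fischer~\cite{agf} carried this out for ReLU networks.
Adilova, Petzka, Fischer, and Geiger~\cite[Theorem~1]{apfg} treated real analytic activations, such as tanh, sigmoid, and GELU, through the geometry of the set $\{g=0\}$.
Here we prove the latter theorem by calculus.
Section~\ref{sec:methodology} states the result and compares the available arguments, and Appendix~\ref{app:proof} contains the complete proof.
We contribute the following:
\begin{enumerate}
\item We prove the classical fact that $\log|g|$ is locally integrable for analytic $g\not\equiv0$ by iterating a single integration by parts (Proposition~\ref{prop:log});
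\item We deduce finiteness of the MI (Theorem~\ref{thm:finite}) without using any result of~\cite{agf} or~\cite{apfg};
\item We observe that the same proof handles networks that mix analytic activations with ReLU or ELU (Appendix~\ref{app:piecewise}).
\end{enumerate}

As a toy example, take the three-neuron network
\[
g(x_1,x_2)=\tanh(x_1+x_2)-\tanh x_1-\tanh x_2\enspace.
\]
It vanishes on three lines that cross at the origin.
A geometric proof has to split this set into smooth pieces and bound $|g|$ from below near each of them.
Near the origin, our proof uses only that $\partial_1^2\partial_2g(0)=-2$.
The logarithm of $|\partial_1^2\partial_2g|$ is thus bounded on a small square, and integrability of the logarithm passes in turn to $\partial_1\partial_2g$, to $\partial_2g$, and to $g$.

\section{Related Work}
\label{sec:related}

The theorem combines a bound from information theory with an integrability statement from real analysis. Both have a history.

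\paragraph{Mutual Information in Noisy DNNs}
Goldfeld et al.~\cite{goldfeld} obtain finite MI by adding Gaussian noise to the neurons.
For multiplicative noise, the reduction to a logarithmic moment of the network output is due to~\cite[Theorem~3.3]{agf}, and~\cite{apfg} invokes it as a black box.
We keep this idea and derive what we need from the usual variational bound with a Gaussian reference, familiar from the variational information bottleneck~\cite{alemi}.
In Appendix~\ref{app:piecewise} we add an atom at zero to the reference, as Achille and Soatto~\cite{achille} do for ReLU networks.

\paragraph{Integrability of Logarithms}
The local integrability of $\log|g|$ is well known.
In~\cite{apfg} it is obtained by stratifying the zero set and integrating the \L ojasiewicz inequality in the directions normal to each stratum.
The shortest earlier proof we know of is the one recorded by Shi and Zhang~\cite[Proposition~3.1]{shi}.
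It writes $g$ locally as a non-vanishing function times a polynomial in one variable and integrates over the linear factors, so the main work is done by the Weierstrass preparation theorem.
Another standard route goes through sublevel set estimates of van der Corput type, which bound the volume of $\{|g|\le t\}$ by a power of $t$; see Carbery, Christ, and Wright~\cite{ccw}.
Remez inequalities serve the same purpose, also in quasianalytic classes~\cite{rainer}.

\paragraph{Origins of the Present Argument}
Mityagin~\cite{mityagin} proves that $\{g=0\}$ is a null set by passing to a non-vanishing derivative and applying the implicit function theorem.
We use analyticity in the same way.
Our integration by parts is the one behind the nonlinear Gagliardo--Nirenberg inequalities of Ka\l amajska and Peszek~\cite[proof of Proposition~3.1, with $p=2$]{kp}, who trace such inequalities to Opial and Maz'ya.
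What we add is to take the logarithm of the integrand, which turns that estimate into an induction step on the order of the derivative.
We have not seen this step used elsewhere.

\section{Methodology}
\label{sec:methodology}

Let $X$ be a random input in $\RR^n$ and let $f=(f_1,\dots,f_d)\colon\RR^n\to\RR^d$ be a DNN, that is, a finite composition of affine maps and coordinate-wise activation functions between finite-dimensional spaces.
Dropout produces the representation $Z=f(X)\circ D(X)$, with coordinates $Z_i=f_i(X)D_i(X)$.
The law of the noise may depend on the input, and $D_i(x)$ denotes its $i$-th component given $X=x$.
We write $h$ for differential entropy and $\KL$ for relative entropy.
Logarithms are natural and $\log0=-\infty$, so a function with an integrable logarithm is non-zero almost everywhere.

From information theory we use one textbook inequality.
If $Z_1,\dots,Z_d$ are conditionally independent given $X$, then every probability measure $Q$ on $\RR$ satisfies
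\begin{equation}\label{eq:variational}
I(X;Z)\le\EE\bigl[\KL(P_{Z|X}\,\Vert\,Q^{\otimes d})\bigr]
=\sum_{i=1}^d\EE\bigl[\KL(P_{Z_i|X}\,\Vert\,Q)\bigr]\enspace.
\end{equation}
Indeed, the middle term equals $I(X;Z)+\KL(P_Z\,\Vert\,Q^{\otimes d})$ by the chain rule, and relative entropy is non-negative and additive over products~\cite[Chapters~2 and~4]{pw}.

\subsection{Finite MI for Analytic Activations}

The following is Theorem~1 of~\cite{apfg}.
We omit its assumptions that $f$ is non-zero and that the activations are non-constant, since the proof does not need them.

\begin{theorem}[Finite MI under Continuous Dropout]\label{thm:finite}
Let $f\colon\RR^n\to\RR^d$ be a DNN whose activation functions are real analytic, and let $X$ have a bounded density $p$ that vanishes outside a compact set $K$.
Suppose that $D_1(X),\dots,D_d(X)$ are conditionally independent given $X$, and that there are constants $H,M<\infty$ with
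\[
|h(D_i(x))|\le H\qquad\text{and}\qquad\EE[D_i(x)^2]\le M
\]
for all $i$ and $P_X$-almost all $x$.
Then $Z=f(X)\circ D(X)$ satisfies $I(X;Z)<\infty$.
\end{theorem}

\paragraph{Proof sketch}
With a Gaussian $Q$ in~\eqref{eq:variational}, the only terms that are not plainly finite are $-\EE[\log|f_i(X)|]$ for the non-zero coordinates $f_i$.
Let $u$ be smooth and $v=\partial_ju$.
The function $v^2/\sqrt{|u|}$ is integrable on every cube, because it is $v$ times the derivative of the bounded function $2\,\mathrm{sign}(u)\sqrt{|u|}$ and we can integrate by parts.
Since
\[
2\log|v|-\tfrac12\log|u|=\log\frac{v^2}{\sqrt{|u|}}\le\frac{v^2}{\sqrt{|u|}}\enspace,
\]
integrability of $\log|v|$ implies that of $\log|u|$.
Near any point we start from a derivative of $f_i$ that does not vanish there and remove one differentiation at a time.
Appendix~\ref{app:proof} makes this rigorous by replacing $|u|$ with $|u|+\epsilon$.

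\paragraph{Remark}
The conclusion persists if each activation is continuous and pieced together from finitely many functions analytic on $\RR$ (Appendix~\ref{app:piecewise}).
One argument therefore covers both the ReLU networks of~\cite{agf} and the analytic networks of~\cite{apfg}.

\subsection{Comparing the Proofs}

Table~\ref{tab:comparison} lists what each route to the integrability of $\log|g|$ requires.
In one variable the problem is easy, since the zeros are isolated and of finite order.
The difficulty in several variables is that the zeros on a line can merge and split as the line moves.
The earlier arguments first control this behavior, by a stratification, a factorization, or a volume bound, and then integrate.
Our estimate depends only on upper bounds for $|u|$, $|\partial_ju|$, and $|\partial_j^2u|$.
It is therefore uniform over parallel lines, however many zeros they contain.
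It also applies to mixed derivatives in the given coordinates, and it shows along the way that the zero set is null.

\begin{table}[ht]
\centering
\small
\begin{tabular}{p{2.4cm}@{\quad}p{4.3cm}@{\quad}p{4.3cm}}
\toprule
Route & Main tools & Remaining steps\\
\midrule
Zero set~\cite{apfg} & \L ojasiewicz structure theorem and inequality, Whitney stratification & Normal coordinates and polar integration around each stratum\\
\addlinespace
Factoring~\cite{shi} & Weierstrass preparation theorem & Change coordinates, factor over $\mathbb{C}$, integrate each factor\\
\addlinespace
Sublevel sets, cf.~\cite{ccw} & Van der Corput's sublevel lemma for derivatives of any order & Find a direction of finite order, change coordinates, integrate over lines and levels\\
\addlinespace
This paper & Integration by parts & Apply $\log t\le t$, let $\epsilon\downarrow0$, repeat\\
\bottomrule
\end{tabular}
\caption{Routes to the local integrability of $\log|g|$ for analytic $g\not\equiv0$. Compactness, the identity theorem, and basic Lebesgue integration are taken for granted in all four.}
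\label{tab:comparison}
\end{table}

\section{Discussion and Conclusion}
\label{sec:discussion}

We have reproved the finiteness theorem of~\cite{apfg} using only calculus and the variational bound on MI.
The proof also isolates the role of analyticity.
Beyond smoothness, it is used only to exclude points at which a non-zero coordinate of $f$ vanishes together with all its derivatives.
Theorem~\ref{thm:finite} thus holds for every smooth map $f$ that has no such point in $K$.

The price of this simplicity is quantitative.
Each differentiation that we remove multiplies the lower bound on the logarithmic integral by four, so the constants grow exponentially with the order of vanishing.
Preparation theorems and sublevel set estimates give finer information near the zeros.
They remain the better tools if one wants numerical bounds on the MI of a given network.

\appendix

\section{Proof of Theorem~\ref{thm:finite}}
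\label{app:proof}

We first prove the integrability statement and then insert it into~\eqref{eq:variational}.

\begin{proposition}\label{prop:log}
If $g\colon\RR^n\to\RR$ is real analytic and not identically zero, then $\log|g|$ is Lebesgue integrable on every compact set.
\end{proposition}

\begin{proof}
We claim that for every smooth $u\colon\RR^n\to\RR$, every closed axis-parallel cube $B$, and every $j$,
\begin{equation}\label{eq:step}
\log|\partial_ju|\in L^1(B)\quad\Longrightarrow\quad\log|u|\in L^1(B)\enspace.
\end{equation}
Put $v=\partial_ju$.
For $0<\epsilon\le1$, the function $\psi_\epsilon(t)=\int_0^t(|s|+\epsilon)^{-1/2}\,\mathrm{d}s$ is $C^1$ and satisfies $|\psi_\epsilon(t)|\le2\sqrt{|t|}$.
Let $B^+$ and $B^-$ be the faces of $B$ on which $x_j$ is largest and smallest (the endpoints if $n=1$).
Integration by parts in $x_j$ gives
\[
\int_B\frac{v^2}{\sqrt{|u|+\epsilon}}
=\int_{B^+}v\,\psi_\epsilon(u)-\int_{B^-}v\,\psi_\epsilon(u)-\int_B(\partial_jv)\,\psi_\epsilon(u)\le C\enspace,
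\]
where $C$ is independent of $\epsilon$ because $u$, $v$, and $\partial_jv$ are bounded on $B$.
Applying $\log t\le t$ to the integrand on the left and rearranging, we obtain
\[
\int_B\log(|u|+\epsilon)\ge4\int_B\log|v|-2C>-\infty\enspace.
\]
As $\epsilon\downarrow0$, the functions $\log(|u|+\epsilon)$ decrease to $\log|u|$ and are uniformly bounded above on $B$.
Monotone convergence proves~\eqref{eq:step}.

Now fix $x_0\in\RR^n$.
There is a multi-index $\alpha$, possibly zero, with $\partial^\alpha g(x_0)\ne0$.
Otherwise the set where all derivatives of $g$ vanish would be non-empty, closed, and by analyticity open, forcing $g\equiv0$.
On a small cube $B$ centered at $x_0$, the function $\log|\partial^\alpha g|$ is bounded.
Applying~\eqref{eq:step} $|\alpha|$ times gives $\log|g|\in L^1(B)$.
Finitely many such cubes cover any compact set.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:finite}]
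Each $f_i$ is real analytic, being a composition of real analytic maps.
If $f_i\equiv0$, then $Z_i=0$ and deleting this coordinate does not change $I(X;Z)$.
If no coordinate remains, the MI is zero.
For each remaining coordinate, Proposition~\ref{prop:log} gives
\begin{equation}\label{eq:moment}
\EE\bigl|\log|f_i(X)|\bigr|\le\Vert p\Vert_\infty\int_K\bigl|\log|f_i|\bigr|<\infty\enspace.
\end{equation}
In particular, $f_i(X)\ne0$ almost surely.

Let $\gamma=\mathcal{N}(0,1)$ and $c=H+\frac12\log2\pi$.
For $P_X$-almost every $x$ with $f_i(x)\ne0$, the variable $f_i(x)D_i(x)$ has a density and differential entropy $h(D_i(x))+\log|f_i(x)|$.
Hence
\begin{align}
\KL(P_{Z_i|X=x}\,\Vert\,\gamma)
&=\tfrac12\log2\pi+\tfrac12f_i(x)^2\,\EE[D_i(x)^2]-h(D_i(x))-\log|f_i(x)|\notag\\
&\le c+\tfrac M2f_i(x)^2-\log|f_i(x)|\enspace.\label{eq:gauss}
\end{align}
The right-hand side is $P_X$-integrable, by~\eqref{eq:moment} and because $f_i$ is bounded on $K$.
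Thus~\eqref{eq:variational} with $Q=\gamma$ yields $I(X;Z)<\infty$.
\qed
\end{proof}

\section{Piecewise Analytic Activations}
\label{app:piecewise}

This appendix justifies the remark after Theorem~\ref{thm:finite} and is not needed for the theorem itself.
Say that $\sigma\colon\RR\to\RR$ has \emph{finitely many analytic branches} if there are real analytic $\sigma_1,\dots,\sigma_m\colon\RR\to\RR$ with $\sigma(t)\in\{\sigma_1(t),\dots,\sigma_m(t)\}$ for every $t$.
ReLU, leaky ReLU, and ELU each have two branches.

\begin{corollary}
Theorem~\ref{thm:finite} remains true if each activation function is only assumed to be continuous with finitely many analytic branches.
\end{corollary}

\begin{proof}
Choosing one branch at every neuron produces finitely many analytic networks.
Let $\mathcal{G}$ be the finite set of their output coordinates that are not identically zero.
For a given input $x$, we can choose at each neuron a branch that agrees with the activation in the forward pass of $x$.
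Therefore either $f_i(x)=0$, or $f_i(x)=g(x)$ for some $g\in\mathcal{G}$.

Take $Q=\frac12\delta_0+\frac12\gamma$, where $\delta_0$ is the point mass at zero.
If $f_i(x)=0$, then $P_{Z_i|X=x}=\delta_0$, whose relative entropy with respect to $Q$ is $\log2$.
Otherwise $P_{Z_i|X=x}$ has a density, and its relative entropy with respect to $Q$ is $\log2+\KL(P_{Z_i|X=x}\,\Vert\,\gamma)$, to which~\eqref{eq:gauss} applies.
In both cases, for $P_X$-almost every $x$,
\[
\KL(P_{Z_i|X=x}\,\Vert\,Q)\le\log2+c+\sum_{g\in\mathcal{G}}\Bigl(\tfrac M2g(x)^2+\bigl|\log|g(x)|\bigr|\Bigr)\enspace.
\]
The right-hand side is integrable on $K$ by Proposition~\ref{prop:log}.
Since $p$ is bounded, \eqref{eq:variational} gives $I(X;Z)<\infty$.
\qed
\end{proof}

\end{document}
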